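\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propos}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\AOT}{\mathrm{AOT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The doctrinal paradox for arbitrary doctrines:\\
ROC dominance and the smallest attainable error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of odd size $n\ge3$ must decide a conclusion that is an arbitrary Boolean function of any number of premises. Its members judge the premises independently and with a common competence, and the false positive and false negative rates are taken in the worst state of nature. We prove that, whenever the two rates of \emph{case-by-case} voting add up to at most $(\sqrt2-1)/2$, \emph{issue-by-issue} voting has a strictly larger ROC area, unless the conclusion depends on a single premise. Under the same hypothesis it has smaller rates of \emph{both} kinds if the two one-sided sensitivities of the doctrine are at least two. This covers every monotone doctrine other than conjunctions and disjunctions, and for this dominance the constant is sharp. We also find the smallest weighted error among all rules, randomised ones included, up to a factor $1+o(1)$ as $n\to\infty$ with the doctrine, competence and weights fixed. It is the error of majority voting on one premise times a constant determined by the sensitivity graph of the doctrine. For equal weights, that constant is the largest eigenvalue of the graph, within a factor depending only on the competence.
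\end{abstract}

\noindent\textbf{Keywords}: Doctrinal paradox, truth tracking, ROC space, sensitivity of Boolean functions.

\section{Introduction: Premises or conclusions?}

On a single question, Condorcet's jury theorem gives a good reason to follow the majority. Courts and committees, however, often decide a conclusion that follows from several premises through a \emph{doctrine}, and then there are two ways of following the majority. In the \emph{issue-by-issue} procedure (IbyI, or premise-based), each premise is put to the vote and the doctrine is applied to the results. In the \emph{case-by-case} procedure (CbyC, or conclusion-based), each member applies the doctrine and only the conclusion is put to the vote. Their possible disagreement is the \emph{doctrinal paradox} of Kornhauser and Sager \cite{KS}, the starting point of judgement aggregation theory \cite{LP}.

Alabert and Farr\'e \cite{AF} proposed to choose between rules by their position in ROC space, with the error rates computed in the least favourable state of nature. For the conjunction of two premises, they showed that IbyI always has the larger ROC area. They also found a trade-off: CbyC produces fewer false positives, and is preferable when these are given enough weight. Their proof uses the fact that, for a conjunction, whatever CbyC accepts is accepted by IbyI. Table \ref{tab:ex} shows that this already fails for three premises.

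\begin{table}[h]\centering
\begin{tabular}{c|ccc|c}
 & $P_1$&$P_2$&$P_3$&Conclusion\\ \hline
Member 1&1&0&1&1\\
Member 2&0&1&1&1\\
Member 3&0&0&1&0\\ \hline
Majority&0&0&1&1
\end{tabular}\qquad
\begin{tabular}{ccc|c}
$P_1$&$P_2$&$P_3$&Conclusion\\ \hline
1&0&1&1\\
1&0&0&0\\
0&0&1&0\\ \hline
1&0&1&0
\end{tabular}
\caption{The doctrine $(P_1\vee P_2)\wedge P_3$. On the left only CbyC accepts the conclusion; on the right only IbyI does.}\label{tab:ex}
\end{table}

We ask, for an arbitrary doctrine, which of the two procedures is better and how well any rule can do. We keep the model of \cite{AF}: an odd number $n\ge3$ of members, independent judgements, a common competence $\theta\in(\frac12,1)$, and worst-case rates. Both answers involve the \emph{sensitivity graph} of the doctrine, which joins two states of nature when they differ in one premise and in the conclusion.

The first answer is Theorem \ref{th:dom}, which holds for every such $n$ and $\theta$ and any number of premises. Suppose that CbyC is reliable, in the sense that its two error rates add up to at most $(\sqrt2-1)/2\approx0.207$. Then IbyI has the larger area, unless the conclusion depends on one premise only. If the sensitivity graph has a vertex of degree at least two on each side, then IbyI has both fewer false positives and fewer false negatives, and for this the constant is sharp. Thus, among monotone doctrines for which CbyC is reliable, the trade-off of \cite{AF} occurs only for conjunctions and disjunctions.

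The second answer is Theorem \ref{th:opt}. For fixed competence and large committees, it gives the smallest weighted error of any rule, possibly randomised, up to a factor $1+o(1)$. With equal weights, this error is asymptotically between
\[
\lambda\,\delta\qquad\text{and}\qquad \frac{\lambda\,\delta}{2\sqrt{\theta(1-\theta)}}\ ,
\]
where $\delta$ is the error probability of the majority on one premise and $\lambda$ is the largest eigenvalue of the sensitivity graph. This eigenvalue is the \emph{spectral sensitivity} that underlies Huang's sensitivity theorem \cite{Huang,ABKRT}. An asymptotically optimal rule starts from the IbyI decision and submits each decisive premise to a qualified majority.

\bigskip

The reliability of the two procedures for conjunctions was studied by List \cite{List} and by Bovens and Rabinowicz \cite{BR}. The closest work on general doctrines that we know is that of Miyashita \cite{Miy}, who describes the opposite biases of the procedures in conjunctive and disjunctive problems, and their convergence to the truth in large committees. Alabert, Farr\'e and Montes \cite{AFM} find the best admissible rule for the conjunction of two premises. For strategic voters, whom we do not consider, see de Clippel and Eliaz \cite{dCE}.

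Sensitivity is a familiar tool in computation with noisy inputs. Reischuk and Schmeltz \cite{RS} used it for lower bounds on non-adaptive algorithms, with unspecified constants; see Gu, Li and Xu \cite{GLX} for recent work on adaptive ones. Comparing an input with its sensitive neighbours is a standard device there, and we use it too. Proposition \ref{pr:noise} is a slight sharpening of a lemma of Gopalan, Nisan, Servedio, Talwar and Wigderson \cite[Lemma 15]{GNSTW}, and we prove it by their random path argument.

\bigskip

Sections \ref{sec:rules}, \ref{sec:model} and \ref{sec:roc} introduce the rules, the model and the error rates; their propositions are proved in the Appendix. Section \ref{sec:main} states and proves the two theorems. Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} discusses the hypotheses and what remains open.

\section{Doctrines and decision rules}\label{sec:rules}

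A \emph{state} is a vector $\sigma\in\{0,1\}^k$ of truth values of the premises $P_1,\dots,P_k$. A \emph{doctrine} is a non-constant function $f\colon\{0,1\}^k\to\{0,1\}$. A state is \emph{positive} if $f(\sigma)=1$ and \emph{negative} otherwise. The doctrine is \emph{monotone} if $f$ is non-decreasing in every coordinate. A \emph{literal} is a premise or its negation.

The committee has $n=2N-1$ members, so that $N$ votes make a majority. Member $\ell$ casts a ballot $\omega_\ell\in\{0,1\}^k$. The \emph{majority state} $X$ is obtained by taking the majority in each coordinate.

\begin{defi}
A \emph{decision rule} assigns to each table of ballots $\omega=(\omega_1,\dots,\omega_n)$ a probability of deciding $1$. In particular:
\begin{enumerate}
\item[$R_I$:] The \emph{IbyI rule} decides $f(X)$.
\item[$R_C$:] The \emph{CbyC rule} decides the majority value of $f(\omega_1),\dots,f(\omega_n)$.
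\end{enumerate}
\end{defi}

\begin{defi}
Let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. Premise $i$ is \emph{decisive} at $\sigma$ if $f(\sigma^i)\ne f(\sigma)$, and $D(\sigma)$ is the set of such premises. The \emph{sensitivity graph} $G_f$ joins $\sigma$ to $\sigma^i$ for each $i\in D(\sigma)$. The \emph{one-sided sensitivities} are
\[
s_0=\max_{f(\sigma)=0}|D(\sigma)|\ ,\qquad s_1=\max_{f(\sigma)=1}|D(\sigma)|\ .
\]
We put $s=\max(s_0,s_1)$, and write $\lambda$ for the largest adjacency eigenvalue of $G_f$.
\end{defi}

All these numbers are at least $1$. Edges will be written $e=(\sigma,\tau)$, with the negative end first. Replacing $f$ by $1-f$ exchanges $s_0$ with $s_1$, and false positives with false negatives. Every one-sided statement below therefore has a dual.

\begin{propos}\label{pr:small}
Suppose $s_1=1$. If $s_0\le2$, then $f$ is a literal or a disjunction of two literals. If $f$ is monotone, then it is a disjunction of premises.
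\end{propos}

\section{Probabilistic model of the committee}\label{sec:model}

One state $\sigma$ is the true state of nature, and $\PP_\sigma$ denotes the law of the ballots in that state. The following conditions are in force throughout the paper.
\begin{enumerate}
\item[(C1)] \emph{Odd size}: $n=2N-1$ with $N\ge2$.
\item[(C2)] \emph{Common competence}: each member judges each premise correctly with probability $\theta$, where $\frac12<\theta<1$.
\item[(C3)] \emph{Independence}: the $nk$ judgements are independent under each $\PP_\sigma$.
\end{enumerate}
We use the notation
\[
\eps=1-\theta\ ,\quad \rho=2\theta-1\ ,\quad \gamma=\theta/\eps\ ,\quad
\Phi(p)=\PP\{\mathrm{Bin}(n,p)\ge N\}\ ,\quad \delta=\Phi(\eps)\ .
\]
The function $\Phi$ is increasing, with
\begin{equation}\label{eq:der}
\Phi'(p)=2N\binom{2N}{N}4^{-N}\,\big(4p(1-p)\big)^{N-1}\ ,
\end{equation}
and Hoeffding's inequality gives $\delta\le \exp(-n\rho^2/2)$.

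The majority state is the true state with each coordinate reversed independently with probability $\delta$. The effect of such reversals can be bounded without reference to $k$.

\begin{propos}\label{pr:noise}
Start from a negative state. Reverse each coordinate $i$ independently with probability $\delta_i\le\delta$, at an independent uniform time in $[0,1]$. The probability that a positive state is ever visited is at most $1-(1-\delta)^{s_0}\le s_0\delta$.
\end{propos}

\section{Error rates and ROC analysis}\label{sec:roc}

\begin{defi}
The \emph{false positive rate} and \emph{false negative rate} of a rule $R$ are
\[
\FPR(R)=\max_{f(\sigma)=0}\PP_\sigma\{R\text{ decides }1\}\ ,\qquad
\FNR(R)=\max_{f(\sigma)=1}\PP_\sigma\{R\text{ decides }0\}\ .
\]
For a weight $w\in(0,1)$, its \emph{weighted error} is $L_w(R)=w\,\FPR(R)+(1-w)\FNR(R)$. Its \emph{area of the triangle} is $\AOT(R)=\frac12-L_{1/2}(R)$.
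\end{defi}

The rule is represented in ROC space by the point $(\FPR,1-\FNR)$, and $\AOT$ is the signed area of the triangle that this point forms with $(0,0)$ and $(1,1)$. These are the criteria of \cite{AF}, whose weighted area is $\frac12-L_w$. We shall use their main comparison once \cite[Theorem 5.2 of the 2018 version]{AF}: under (C1)--(C3),
\begin{equation}\label{eq:AF}
\AOT(R_I)>\AOT(R_C)\qquad\text{for } f=P_1\wedge P_2\ .
\end{equation}

The error rates of a single member are
\[
a=\max_{f(\sigma)=0}\PP_\sigma\{f(\omega_1)=1\}\ ,\qquad
b=\max_{f(\sigma)=1}\PP_\sigma\{f(\omega_1)=0\}\ .
\]

\begin{propos}\label{pr:rates}
We have $\FPR(R_C)=\Phi(a)$, $\FNR(R_C)=\Phi(b)$, and
\[
(1-\delta)^{2s}s_0\delta\le\FPR(R_I)\le s_0\delta\ ,\qquad
(1-\delta)^{2s}s_1\delta\le\FNR(R_I)\le s_1\delta\ .
\]
\end{propos}

One ballot cannot separate a state well from all its neighbours at once. The next proposition expresses this in two ways.

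\begin{propos}\label{pr:ind}
Suppose $a,b<\frac12$. For every integer $r$ with $1\le r\le s_0$,
\begin{align}
(\rho+r\eps^2)(1-a)&\le r\eps\theta\, b+\rho\,\theta^r\ ,\label{eq:lin}\\
r\eps\theta\,(1-a-b)^2&\le\rho^2a(1-a)\ .\label{eq:chi}
\end{align}
\end{propos}

\section{Main results}\label{sec:main}

We first compare the two classical rules, and then turn to the best rule. We call CbyC \emph{reliable} if
\begin{equation}\label{eq:H}
\FPR(R_C)+\FNR(R_C)\le\frac{\sqrt2-1}{2}\ ,
\end{equation}
that is, if $\AOT(R_C)\ge(3-\sqrt2)/4\approx0.3964$.

\begin{teor}\label{th:dom}
Assume (C1)--(C3), and let $f$ be any doctrine for which \eqref{eq:H} holds.
\begin{enumerate}
\item If $s_0\ge2$, then $\FPR(R_I)<\FPR(R_C)$. If $s_1\ge2$, then $\FNR(R_I)<\FNR(R_C)$.
\item $\AOT(R_I)>\AOT(R_C)$, unless $f$ is a literal, in which case the rules coincide.
\end{enumerate}
Part 1 fails with any larger constant in \eqref{eq:H}, even for $n=3$ and monotone doctrines with $s_0,s_1\ge2$.
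\end{teor}

\begin{cor}\label{cor}
Assume (C1)--(C3).
\begin{enumerate}
\item If $f$ is monotone, is neither a conjunction nor a disjunction of premises, and satisfies \eqref{eq:H}, then $L_w(R_I)<L_w(R_C)$ for every weight $w$.
\item For any doctrine, \eqref{eq:H} requires $n+1\ge5s\,\eps\theta/\rho^2$. The rule $R_I$ meets the same error bound as soon as $n\ge2\log(10s)/\rho^2$.
\end{enumerate}
\end{cor}

The proofs rest on two lemmas. The first reduces the hypothesis, for every $n$, to inequalities about a committee of three. The second is the main estimate. Put
\[
u=1-2a\ ,\quad v=1-2b\ ,\quad g=\frac{u+v}2\ ,\quad Z=v(2u+v)\ ,\quad
\mu=\frac{4N}{3}\binom{2N}{N}4^{-N}\ .
\]
Under \eqref{eq:H} we have $u,v\in(0,1)$. The number $\mu$ increases with $N$ and equals $1,\frac54,\frac{35}{24}$ for $N=2,3,4$. The bound $\binom{2N}{N}\le4^N/\sqrt{\pi N}$ gives $\mu^{-2}\ge1.767/N$.

\begin{lema}\label{le:region}
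Assume \eqref{eq:H}, and let $\bar u=\min(1,\mu u)$ and $\bar v=\min(1,\mu v)$. Then
\begin{equation}\label{eq:region}
\bar u,\bar v\ge\sqrt2-1\ ,\qquad \bar u+\bar v\ge1.2\ ,\qquad \bar v(2\bar u+\bar v)\ge0.92\ .
\end{equation}
Consequently $u^2\ge0.3/N$ and $g^2\ge0.63/N$. If $N\ge3$, then also $(1+Z)^N>4$.
\end{lema}

\begin{lema}\label{le:main}
Assume \eqref{eq:H}. If $s_0\ge2$, then $\Phi(a)>s_0\delta$. If $s_0\ge3$ and $b<\eps$, then $\Phi(a)>(s_0+1)\delta$.
\end{lema}

We use without comment that $(1+x/N)^N$ increases with $N$ for $x>0$, and that $N(x^{1/N}-1)$ decreases with $N$ for $x>0$.

\begin{proof}[Proof of Lemma \ref{le:region}]
Let $M_N(t)=1-2\Phi(\frac{1-t}2)$ for $0\le t\le1$. By \eqref{eq:der}, $M_N'(t)=\frac32\mu(1-t^2)^{N-1}$, and in particular $M_2(t)=(3t-t^3)/2$. The function
\[
\Delta(t)=M_2\big(\min(1,\mu t)\big)-M_N(t)
\]
vanishes at $0$ and $1$, and $\Delta'(t)=\frac32\mu\big[(1-\mu^2t^2)_+-(1-t^2)^{N-1}\big]$. The function $1-\mu^2x-(1-x)^{N-1}$ is concave and vanishes at $x=0$. Hence $\Delta'$ is first non-negative and then non-positive, and $\Delta\ge0$. So \eqref{eq:H} implies
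\begin{equation}\label{eq:three}
M_2(\bar u)+M_2(\bar v)\ge M_N(u)+M_N(v)\ge3-\sqrt2\ .
\end{equation}

Since $M_2\le1$ and $M_2(\sqrt2-1)=2-\sqrt2$, the first claim in \eqref{eq:region} follows. The second follows from concavity, because $2M_2(0.6)=1.584<3-\sqrt2$. If $\bar v\ge0.48$, it gives
\[
\bar v(2\bar u+\bar v)\ge\bar v(2.4-\bar v)\ge0.9216\ .
\]
For smaller $\bar v$, insert in \eqref{eq:three} the tangent bound $M_2(t)\le t_0^3+\frac32(1-t_0^2)t$, with $t_0=\frac67$ for $\bar u$ and $t_0=\frac37$ for $\bar v$. This yields $13\bar u+40\bar v\ge28.65$, so
\[
\bar v(2\bar u+\bar v)\ge\bar v(57.3-67\bar v)/13\ .
\]
The right-hand side is concave and exceeds $0.92$ at $\bar v=0.414$ and at $\bar v=0.48$. This proves \eqref{eq:region}.

The bounds on $u^2$ and $g^2$ now follow from $\mu^{-2}\ge1.767/N$. Finally, $Z\ge0.92\mu^{-2}$ gives $Z\ge0.5888$ for $N=3$, $Z\ge0.43$ for $N=4$, and $Z\ge1.62/N$ for $N\ge5$. Each of $1.5888^3$, $1.43^4$ and $1.324^5$ exceeds $4$.
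\end{proof}

\begin{proof}[Proof of Lemma \ref{le:main}]
Put
\[
q=1-\rho^2=4\eps\theta\ ,\qquad h=\frac{\rho-u}{q}=\frac{a-\eps}{2\eps\theta}\ ,\qquad
\kappa=\frac{1-u^2}{q}=\frac{a(1-a)}{\eps\theta}\ .
\]
These satisfy
\begin{equation}\label{eq:id}
u=\rho-hq\ ,\qquad \kappa-1=h(\rho+u)=2hu+h^2q=2h\rho-h^2q\ .
\end{equation}

\emph{Step 1: general inequalities.}
For $r=2$, inequality \eqref{eq:lin} rearranges to $(\theta^2+\eps^2)(a-\eps)\ge\eps\theta v$, that is,
\begin{equation}\label{eq:B2}
v\le h(1+\rho^2)\ .
\end{equation}
In particular $h>0$ and $\eps<a<\frac12$. If $s_0\ge3$, the case $r=3$ gives
\begin{equation}\label{eq:B3}
(\theta^2+2\eps^2)(a-\eps)\ge\eps\theta(2-2\eps\theta-3b)\ ,
\end{equation}
that is, $h(3-2\rho+3\rho^2)\ge\rho^2+3v$. Since $3-2\rho+3\rho^2\le3+\rho^2$ and $v\le1$,
\begin{equation}\label{eq:hv}
v\le h\qquad\text{if } s_0\ge3\ .
\end{equation}

Inequality \eqref{eq:chi} says that $s_0g^2\le\kappa\rho^2=\kappa-1+u^2$. As $Z=4g^2-u^2$, we obtain
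\begin{equation}\label{eq:B4}
\kappa\ge1+Z+(s_0-4)g^2\ge1+s_0Z/4\qquad\text{if } s_0\ge4\ .
\end{equation}
If $(1+Z)^N>4$, the slope of the convex function $x\mapsto(1+xZ/4)^N$ at $x=4$ exceeds $NZ/(1+Z)>N(1-4^{-1/N})\ge1$. Therefore
\begin{equation}\label{eq:large}
\kappa^N\ge(1+Z)^N+s_0-4\qquad\text{if } s_0\ge4\text{ and }(1+Z)^N>4\ .
\end{equation}

For $p<\frac12$ and $x=4p(1-p)$, a change of variable in \eqref{eq:der} shows that $\Phi(p)$ is a constant multiple of $x^N\int_0^1t^{N-1}(1-xt)^{-1/2}\,dt$. The integral increases with $x$, so
\begin{equation}\label{eq:ratio}
\Phi(a)\ge\kappa^N\delta\ .
\end{equation}

\emph{Step 2: the first assertion for $N\ge3$.}
We know that $(1+Z)^N>4$, and by \eqref{eq:ratio} it suffices to prove $\kappa^N>s_0$. For $s_0\ge4$ this follows from \eqref{eq:large}.

Let $s_0=3$, and suppose $\kappa^N\le3$. Then $\kappa-1\le1.33/N<0.45$. Since $\rho^2-u^2=(\kappa-1)q\le1.33/N$ and $u^2\ge0.3/N$, we have $u\ge0.4\rho$. Hence $h\rho\le(\kappa-1)/1.4$ by \eqref{eq:id}. Using \eqref{eq:hv},
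\[
Z\le2hu+h^2=\kappa-1+h^2\rho^2\le\tfrac54(\kappa-1)\ .
\]
Thus $1+Z\le\kappa^{5/4}$ and $(1+Z)^N\le3^{5/4}<4$, a contradiction.

Let $s_0=2$, and suppose $\kappa^N\le2$. Then $h\rho\le\kappa-1\le0.26$. Put $A=1+2h\rho=\kappa+h^2q$. By \eqref{eq:B2} we have $u+v\le\rho A$, so
\[
1+Z=1-u^2+(u+v)^2\le\kappa q+\rho^2A^2
=\kappa^2-q\big[\kappa(\kappa-1)-h^2\rho^2(\kappa+A)\big]\ .
\]
The bracket is positive, because $h^2\rho^2(\kappa+A)\le(\kappa-1)\cdot0.26\cdot2.78<\kappa-1$. Thus $(1+Z)^N\le\kappa^{2N}\le4$, again a contradiction.

\emph{Step 3: the first assertion for $N=2$.}
Now $\Phi(p)=p^2(3-2p)$ and $\mu=1$. Lemma \ref{le:region} gives $v\ge\sqrt2-1$, $a,b\le0.293$, $a+b\le0.4$ and $Z\ge0.92$. If $s_0\ge5$, then \eqref{eq:B4} gives $\kappa^2\ge(1.92+0.36(s_0-4))^2>s_0$, which suffices by \eqref{eq:ratio}.

For any $s_0\ge2$, inequality \eqref{eq:B2} gives
\[
\frac a\eps=1+(1+\rho)h\ge\sqrt2+(\sqrt2-1)\frac{2\rho}{1+\rho^2}\,\eps\ .
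\]
Hence $\eps\le0.21$ and $\rho\ge0.58$. The last term is then at least $\sqrt2\,\eps/4$, so $a\ge a_0:=\sqrt2\,\eps(1+\eps/4)$. As $a_0\le\frac32\eps$ and $\eps<\frac13$,
\[
\Phi(a)\ge\Phi(a_0)\ge2\eps^2(1+\eps/2)(3-3\eps)>2\eps^2(3-2\eps)=2\delta\ .
\]
This settles $s_0=2$.

Let $s_0\in\{3,4\}$, and put $t=a/\eps$ and $d=\theta^2+2\eps^2$. For $\eps\le0.21$ we have $\theta\le(1+\eps)d$ and $\theta(1-\eps\theta)=d-\eps^2(1+\eps)\ge(1-2\eps^2)d$. So \eqref{eq:B3} implies
\[
t\ge3-4\eps^2-3b(1+\eps)\ .
\]
If $\eps\le0.05$, then $b\le0.293$ gives $t\ge2.06\ge2+\eps$. If $\eps>0.05$, then $b\le0.4-t\eps$ gives
\[
t(1-3\eps-3\eps^2)\ge1.8-1.2\eps-4\eps^2>(2+\eps)(1-3\eps-3\eps^2)\ ,
\]
the last two expressions differing by $-0.2+3.8\eps+5\eps^2+3\eps^3>0$. Since $1-3\eps-3\eps^2>0$, we get $t\ge2+\eps$ in both cases. It follows that $\eps\le0.147$, so $6\eps+2\eps^2<1$, and
\begin{equation}\label{eq:four}
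\Phi(a)\ge\Phi(2\eps+\eps^2)\ge4\eps^2(1+\eps)(3-4\eps-2\eps^2)>4\eps^2(3-2\eps)=4\delta\ .
\end{equation}

\emph{Step 4: the second assertion.}
If $s_0\ge3$ and $b<\eps$, then $h\ge v>\rho$, and so $u=\rho-hq<\rho^3<v^3$.

Let $s_0=3$. The case $N=2$ is \eqref{eq:four}. Otherwise, we use $\kappa\ge(1-\rho^6)/q=1+\rho^2+\rho^4$ and $\rho^6>u^2\ge0.3/N$. For $N=3$ these give $\kappa^3\ge1.67^3>4$. For $N\ge4$ they give $N\rho^2\ge(0.3N^2)^{1/3}\ge1.68$, so $\kappa^N\ge1.42^4>4$.

Let $s_0\ge4$. Since $\mu\ge1$, we have $\bar v^3\ge\bar u$. Thus $\bar v+\bar v^3\ge1.2$, which forces $\bar v\ge0.76$, and
\[
\mu^2Z\ge\bar v(2.4-\bar v)\ge1.246\ .
\]
For $N=2$ we obtain $(1+Z)^2\ge2.246^2>5$. For $N\ge3$ we obtain $Z\ge2.2/N$ and $(1+Z)^N\ge(1+2.2/3)^3>5$. By \eqref{eq:large}, $\kappa^N>s_0+1$. In each case \eqref{eq:ratio} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dom}]
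If $s_0\ge2$, Proposition \ref{pr:rates} and Lemma \ref{le:main} give
\[
\FPR(R_I)\le s_0\delta<\Phi(a)=\FPR(R_C)\ .
\]
Together with the dual statement, this is part 1. It also proves part 2 when $s_0,s_1\ge2$.

By duality, it remains to prove part 2 when $s_1=1$. If $s_0\ge3$, then
\[
\Phi(a)+\Phi(b)>(s_0+1)\delta\ge\FPR(R_I)+\FNR(R_I)\ .
\]
Here we use the first assertion of Lemma \ref{le:main} when $b\ge\eps$, and the second when $b<\eps$. If $s_0\le2$, then $f$ is a literal or a disjunction of two literals, by Proposition \ref{pr:small}. The latter case is \eqref{eq:AF}, since negating premises or the conclusion changes neither area.

For sharpness, take $n=3$, fix $x\in(0,1/\sqrt2)$, and let
\[
f=(P_1\vee P_2)\wedge P_3\wedge\dots\wedge P_{j+2}\ ,\qquad\theta=x^{1/j}\ .
\]
Then $s_0=2$ and $s_1=j+1$. As $f$ is monotone, the rates are attained at maximal negative and minimal positive states. When $j\to\infty$,
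\[
a=\max\big\{(1-\theta^2)\theta^j,\ (1-\eps^2)\eps\theta^{j-1}\big\}\sim2x\eps\ ,\qquad
b=1-(1-\eps\theta)\theta^j\to1-x\ .
\]
Since $\delta\sim3\eps^2$ and $j\delta\to0$, Proposition \ref{pr:rates} gives $\FPR(R_I)\sim6\eps^2$ and $\FPR(R_C)\sim12x^2\eps^2$. Hence $\FPR(R_I)>\FPR(R_C)$ for large $j$. The left-hand side of \eqref{eq:H} tends to $\Phi(1-x)$, which decreases to $\Phi(1-1/\sqrt2)=(\sqrt2-1)/2$ as $x\nearrow1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In part 1 we have $s_0,s_1\ge2$, by Proposition \ref{pr:small} and its dual, so the theorem applies. For part 2, inequality \eqref{eq:chi} and its dual give $s\eps\theta g^2\le\rho^2/4$, while $g^2\ge0.63/N$ and $n+1=2N$. The two rates of $R_I$ add up to at most $2s\exp(-n\rho^2/2)$, which is at most $0.2$ under the stated condition.
\end{proof}

\bigskip

We now consider $L_w^*=\min_RL_w(R)$, the minimum being over all decision rules, randomised ones included. Let $\Pi_w$ be the set of probability distributions $\pi$ on the states that give total mass $w$ to the negative ones. Define
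\[
\psi(x,y)=\inf_{j\in\mathbb Z}\,(x\gamma^j+y\gamma^{-j})\ ,\qquad
\Lambda=\max_{\pi\in\Pi_w}\ \sum_{(\sigma,\tau)\in G_f}\psi(\pi_\sigma,\pi_\tau)\ .
\]
The constant $\Lambda$ depends on $G_f$, $\theta$ and $w$, but not on $n$.

\begin{teor}\label{th:opt}
Assume (C1)--(C3), and fix $\theta$ and $w$. Let $n\to\infty$, with the doctrine either fixed or varying so that $\log s=o(\sqrt n)$. Then
\[
L_w^*=(1+o(1))\,\Lambda\,\delta\ ,\qquad\text{whereas}\qquad
L_w(R_I)=(1+o(1))\big(ws_0+(1-w)s_1\big)\,\delta\ .
\]
Moreover, for every doctrine,
\begin{equation}\label{eq:spec}
2\sqrt{w(1-w)}\;\lambda\ \le\ \Lambda\ \le\ \sqrt{\frac{w(1-w)}{\theta(1-\theta)}}\;\lambda\ .
\end{equation}
\end{teor}

The theorem follows from bounds that hold for every committee. For $|j|\le N$ let $t_j=\PP\{\mathrm{Bin}(n,\eps)\ge N-j\}$, so that $t_0=\delta$, and define
\[
\psi_n(x,y)=\min_{|j|\le N}(xt_j+yt_{-j})\ ,\qquad
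\Gamma=\max_{\pi\in\Pi_w}\ \sum_{(\sigma,\tau)\in G_f}\psi_n(\pi_\sigma,\pi_\tau)\ .
\]

\begin{lema}\label{le:finite}
Under (C1)--(C3), for every doctrine, every weight and every integer $1\le J\le N$,
\[
(1-2s\,t_J)\,\Gamma-s\,t_{-J}\ \le\ L_w^*\ \le\ \frac{\Gamma+2s^2\delta^2}{1-\delta}\ .
\]
\end{lema}

\begin{proof}
For an edge $e=(\sigma,\tau)$ along premise $i$, let $V_e$ be the number of members who agree with $\tau$ on $i$. Then
\[
\PP_\sigma\{V_e\ge N-j\}=t_j\ ,\qquad \PP_\tau\{V_e<N-j\}=t_{-j}\ .
\]
The likelihood ratio of $\PP_\tau$ to $\PP_\sigma$ is $\gamma^{2V_e-n}$, an increasing function of $V_e$. Therefore
\begin{equation}\label{eq:NP}
\psi_n(x,y)=\sum_{r=0}^n\min\big(x\,\PP_\sigma\{V_e=r\},\ y\,\PP_\tau\{V_e=r\}\big)\ .
\end{equation}

\emph{Lower bound.} Let $E_e$ be the event that both of the following hold:
\begin{itemize}
\item on premise $i$, each of the two answers receives at least $N-J$ votes;
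\item on every other premise in $D(\sigma)\cup D(\tau)$, fewer than $N-J$ members disagree with the common value of $\sigma$ and $\tau$.
\end{itemize}
If two different edges share an end, their events are disjoint. Hence, for any rule $R$ and any $\pi\in\Pi_w$,
\begin{align*}
L_w(R)\ge\sum_\xi\pi_\xi\,\PP_\xi\{R\text{ errs}\}
&\ge\sum_{e=(\sigma,\tau)}\Big(\pi_\sigma\PP_\sigma\{E_e,\ R\text{ decides }1\}
+\pi_\tau\PP_\tau\{E_e,\ R\text{ decides }0\}\Big)\\
&\ge\sum_{e=(\sigma,\tau)}\ \sum_{\omega\in E_e}\min\big(\pi_\sigma\PP_\sigma(\omega),\ \pi_\tau\PP_\tau(\omega)\big)\ .
\end{align*}
The second condition in $E_e$ is independent of the votes on $i$, and has the same probability $p_e\ge1-2st_J$ in both states. So the inner sum is $p_e$ times the part of \eqref{eq:NP} with $N-J\le r<N+J$, taken at $(x,y)=(\pi_\sigma,\pi_\tau)$. The omitted terms add up to at most $(\pi_\sigma+\pi_\tau)t_{-J}$. The inner sum is thus at least
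\[
(1-2st_J)\,\psi_n(\pi_\sigma,\pi_\tau)-(\pi_\sigma+\pi_\tau)\,t_{-J}\ .
\]
Since $\sum_e(\pi_\sigma+\pi_\tau)\le s$, choosing a $\pi$ that attains $\Gamma$ gives the lower bound.

\emph{Upper bound.} Apply von Neumann's minimax theorem to the payoff $\sum_e(\pi_\sigma t_{j_e}+\pi_\tau t_{-j_e})$, where one player chooses $\pi\in\Pi_w$ and the other an integer $|j_e|\le N$ for each edge. We obtain a random vector $(j_e)$ such that
\begin{equation}\label{eq:dual}
w\max_{f(\sigma)=0}\sum_{e\ni\sigma}\EE\,t_{j_e}+(1-w)\max_{f(\tau)=1}\sum_{e\ni\tau}\EE\,t_{-j_e}=\Gamma\ .
\end{equation}
Draw this vector independently of the ballots. Say that $e$ \emph{points to} its positive end if $V_e\ge N-j_e$, and to its negative end otherwise. Define a rule by
\[
R^\circ:\quad\text{\emph{decide $f(X)$ if every edge at $X$ points to $X$, and $1-f(X)$ otherwise.}}
\]

Let the true state $\xi$ be negative. Call premise $i$ \emph{wrong} if $X_i\ne\xi_i$, and let $X^{(i)}$ be $X$ with coordinate $i$ set to $\xi_i$. The state $X^{(i)}$ is independent of the votes on $i$, and for every function $F\ge0$,
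\begin{equation}\label{eq:reset}
\EE\,F(X^{(i)})=\EE\big[F(X)\mid X_i=\xi_i\big]\le\frac{\EE\,F(X)}{1-\delta}\ .
\end{equation}
If $R^\circ$ decides $1$, then one of the following events occurs:
\begin{enumerate}
\item[$B_1$:] for some $i$, the state $X^{(i)}$ is negative, $i\in D(X^{(i)})$, and the edge along $i$ at $X^{(i)}$ points to its positive end;
\item[$B_2$:] $X$ is negative and some wrong premise is decisive at $X$;
\item[$B_3$:] $X$ is positive and no wrong premise is decisive at $X$.
\end{enumerate}
Indeed, if $X$ is negative, some edge points away from it. This gives $B_2$ if the premise of that edge is wrong, and $B_1$ otherwise. If $X$ is positive, all its edges point to it, so any wrong decisive premise gives $B_1$.

In $B_1$, the count $V_e$ is the number of mistaken votes on $i$. Independence and \eqref{eq:reset} give
\[
\PP_\xi(B_1)\le\frac1{1-\delta}\max_{f(\sigma)=0}\sum_{e\ni\sigma}\EE\,t_{j_e}\ .
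\]
In the same way, using Proposition \ref{pr:noise},
\[
\PP_\xi(B_2)\le\delta\sum_i\PP_\xi\{f(X^{(i)})=1,\ i\in D(X^{(i)})\}
\le\frac{\delta s_1}{1-\delta}\,\PP_\xi\{f(X)=1\}\le\frac{s^2\delta^2}{1-\delta}\ .
\]

For $B_3$, generate $X$ from $\xi$ by the process of Proposition \ref{pr:noise}. With probability at most $s_0\delta$, there is a first time at which the reversal of a premise $i$ leads from a negative state $\eta$ to a positive one. Given the history up to that time, $X^{(i)}$ is obtained from $\eta$ by independent reversals, each of probability at most $\delta$. It is therefore positive with conditional probability at most $s_0\delta$. On $B_3$ this first time exists, and $X^{(i)}$ is positive because $i$ is wrong and hence not decisive at $X$. Thus $\PP_\xi(B_3)\le s^2\delta^2$.

Adding the three bounds controls $\FPR(R^\circ)$. The dual argument controls $\FNR(R^\circ)$, and \eqref{eq:dual} gives $L_w(R^\circ)\le(\Gamma+2s^2\delta^2)/(1-\delta)$.
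\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
For $x,y>0$ we have $x\gamma^j+y\gamma^{-j}=2\sqrt{xy}\,\cosh\big(j\log\gamma-\frac12\log(y/x)\big)$. Taking the nearest integer $j$ shows that
\[
2\sqrt{xy}\le\psi(x,y)\le(\gamma^{1/2}+\gamma^{-1/2})\sqrt{xy}=\sqrt{xy/(\eps\theta)}\ ,
\]
and this also holds when $xy=0$. The graph $G_f$ is bipartite, so $\lambda$ is the largest singular value of its biadjacency matrix, attained at non-negative singular vectors. Hence
\[
\max_{\pi\in\Pi_w}\sum_{(\sigma,\tau)\in G_f}\sqrt{\pi_\sigma\pi_\tau}=\sqrt{w(1-w)}\,\lambda\ ,
\]
which proves \eqref{eq:spec}. In particular $\Lambda\ge2\sqrt{w(1-w)}$.

Choose integers $J\to\infty$ with $J=o(\sqrt n)$ and $s\gamma^{-J}\to0$. The probabilities $p_i=\PP\{\mathrm{Bin}(n,\eps)=N-i\}$ satisfy
\[
p_i=p_0\,\gamma^i\,\binom n{N-i}\Big/\binom nN\ .
\]
The quotient of binomial coefficients is at most $1$, and tends to $1$ uniformly for $|i|\le2J$. Summing over $i\le j$ gives
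\begin{equation}\label{eq:tj}
t_j=(1+o(1))\,\gamma^j\delta\qquad\text{uniformly for } |j|\le J\ .
\end{equation}

For a non-negative increasing sequence $\alpha_j$, restricting $\inf_j(x\alpha_j+y\alpha_{-j})$ to $|j|\le J$ increases it by at most $(x+y)\alpha_{-J}$. Apply this to $\alpha_j=t_j/\delta$ and to $\alpha_j=\gamma^j$. The restriction changes each of $\Gamma/\delta$ and $\Lambda$ by at most $s\alpha_{-J}=o(1)$, and the two restricted quantities have ratio $1+o(1)$ by \eqref{eq:tj}. As $\Lambda$ is bounded below, $\Gamma=(1+o(1))\Lambda\delta$.

Finally, $st_{-J}=o(\delta)$. Since $\delta$ is exponentially small in $n$, we also have $st_J\to0$ and $s^2\delta\to0$. Lemma \ref{le:finite} now gives the formula for $L_w^*$, and Proposition \ref{pr:rates} gives the one for $L_w(R_I)$.
\end{proof}

\section{Examples}\label{sec:ex}

Table \ref{tab:num} illustrates Theorem \ref{th:dom}. CbyC is reliable in every row. It has the smaller false positive rate only for the conjunction, where $s_0=1$.

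\begin{table}[h]\centering
\begin{tabular}{l|cc|cc|cc}
 & & &\multicolumn{2}{c|}{IbyI}&\multicolumn{2}{c}{CbyC}\\
Doctrine&$s_0$&$s_1$&FPR&FNR&FPR&FNR\\ \hline
$P_1\wedge P_2$&1&2&0.0272&0.0552&0.0228&0.0946\\
$(P_1\vee P_2)\wedge P_3$&2&2&0.0537&0.0545&0.0777&0.0864\\
At least two of three&2&2&0.0537&0.0537&0.0786&0.0786\\
$P_1\Leftrightarrow P_2$&2&2&0.0544&0.0544&0.0855&0.0855
\end{tabular}
\caption{Error rates for $n=3$ and $\theta=0.9$.}\label{tab:num}
\end{table}

To illustrate Theorem \ref{th:opt}, take $w=\frac12$. Then $\lambda\le\Lambda\le1.021\lambda$ for $\theta=0.6$, and $\lambda\le\Lambda\le1.25\lambda$ for $\theta=0.8$, whatever the doctrine. Huang's theorem, in the form given in \cite[Theorem 1]{ABKRT}, states that $\lambda^2\ge\deg f$, the degree of $f$ as a real multilinear polynomial. So no rule has error below $(1-o(1))\sqrt{\deg f}\,\delta$.

Consider the doctrine ``at least $r$ of the $k$ premises hold''. Its edges join the states with $r-1$ true premises, of degree $k-r+1$, to those with $r$, of degree $r$. Using one value of $j$ on all edges bounds $\Lambda$ from above, and taking $\pi$ uniform on each of the two levels attains the bound. Thus
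\[
\Lambda=\tfrac12\min_{j\in\mathbb Z}\big((k-r+1)\gamma^j+r\gamma^{-j}\big)\ .
\]
The constant $(k+1)/2$ of IbyI is the term $j=0$. For conjunctions of $2$, $9$ and $100$ premises with $\theta=0.6$, we get $\Lambda\approx1.42$, $3.02$ and $10.08$, against $1.5$, $5$ and $50.5$ for IbyI.

Many doctrines are \emph{read-once}: they are built with $\wedge$, $\vee$ and $\neg$, using each of the $k$ premises exactly once. For these it is known that $\lambda=\sqrt k$ (cf.\ \cite{ABKRT}). To see it, let $B$ be the biadjacency matrix, with rows indexed by the positive states. For a conjunction of two doctrines on disjoint premises,
\[
BB^{\mathsf T}=B_1B_1^{\mathsf T}\otimes I+I\otimes B_2B_2^{\mathsf T}\ ,
\]
so $\lambda^2$ is additive; and negation does not change the graph. For $\theta=0.6$, the smallest error of a large committee is therefore within about two per cent of $\sqrt k\,\delta$, however the connectives are arranged.

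\section{Discussion}\label{sec:disc}

In this model, and with worst-case rates, a reliable case-by-case committee never gains ROC area by voting on the conclusion. It gains in neither error rate when $s_0,s_1\ge2$. The conjunction, which is the usual example of the paradox, is therefore atypical. On the other hand, IbyI need not be close to the best rule: for a conjunction of $k$ premises it loses a factor of order $\sqrt k$ in large committees.

Several limitations and questions remain.
\begin{itemize}
\item \emph{The hypothesis in the comparison of areas.} The constant in \eqref{eq:H} is sharp for part 1 of Theorem \ref{th:dom}. We do not know the best constant for part 2, but some hypothesis is needed. For ``exactly one of three premises holds'', we have $a=3\eps\theta^2$ and $1-b=\theta^3+2\eps^2\theta$. With $n=3$ and $\rho\to0$,
\[
\AOT(R_I)=-\tfrac{48}{256}\rho+O(\rho^2)\ ,\qquad \AOT(R_C)=-\tfrac{45}{256}\rho+O(\rho^2)\ .
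\]
Both rules are then worse than chance, and CbyC is the less bad.

\item \emph{The form of the best rule.} The rule $R^\circ$ uses only the vote totals on the premises. Its quotas depend on $\theta$ and $w$ and may be random, and we do not claim that it is monotone in the votes. Lemma \ref{le:finite} holds for every $n$, but it need not be accurate in small committees.

\item \emph{Richer models.} Both theorems assume independence and a common competence. We do not know whether a universal threshold like \eqref{eq:H} exists when competences vary across members and premises.
\end{itemize}

\section*{Appendix}

\paragraph{Proof of Proposition \ref{pr:small}}
Let $\sigma$ be a negative state with $|D(\sigma)|=s_0$, and put $I=D(\sigma)$. For $i\in I$, the only decisive premise at the positive state $\sigma^i$ is $i$. So $(\sigma^i)^l$ is positive for all $l\ne i$. If $l\notin I$, it follows that $\sigma^l$ is negative with $D(\sigma^l)\supseteq I$, and equality holds by the choice of $\sigma$. By induction, every state that agrees with $\sigma$ on $I$ is negative, and reversing one or two of its coordinates in $I$ makes it positive. When $|I|\le2$, this shows that $f$ vanishes exactly on the states that agree with $\sigma$ on $I$, which is the first claim.

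If $f$ is monotone, every true premise of a minimal positive state is decisive there. When $s_1=1$, each such state has a single true premise, and $f$ is the disjunction of these premises. \qed

\paragraph{Proof of Proposition \ref{pr:noise}}
The process is a finite Markov chain. A coordinate $i$ that has not yet been reversed is reversed at time $t$ with rate $\delta_i/(1-t\delta_i)\le\delta/(1-t\delta)$. From a negative state, at most $s_0$ reversals lead to a positive one. The probability $p(t)$ that no positive state has been visited by time $t$ therefore satisfies
\[
p'(t)\ge-\frac{s_0\delta}{1-t\delta}\,p(t)\ ,\qquad p(0)=1\ .
\]
Integrating gives $p(1)\ge(1-\delta)^{s_0}$. \qed

\paragraph{Proof of Proposition \ref{pr:rates}}
In each state the individual conclusions are independent and identically distributed. As $\Phi$ is increasing, the formulas for $R_C$ follow. The bound $\FPR(R_I)\le s_0\delta$ is contained in Proposition \ref{pr:noise}.

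For the lower bound, let the true state $\sigma$ be negative with $|D(\sigma)|=s_0$. For each $i\in D(\sigma)$, the probability that $i$ is the only premise of $D(\sigma)$ on which the majority errs is $\delta(1-\delta)^{s_0-1}$. These $s_0$ events are disjoint. Given the one for $i$, the state $X$ is obtained from $\sigma^i$ by independent reversals outside $D(\sigma)$. By the dual of Proposition \ref{pr:noise}, it is positive with probability at least $(1-\delta)^{s_1}$. The bounds on $\FNR(R_I)$ are dual. \qed

\paragraph{Proof of Proposition \ref{pr:ind}}
Choose a negative state $\sigma$ and a set $I\subseteq D(\sigma)$ of size $r$. Let $\nu_0$ be the law of one ballot in state $\sigma$, and $\nu_1$ the average of its laws in the states $\sigma^i$, $i\in I$. Then $\nu_0\{f=1\}\le a$ and $\nu_1\{f=0\}\le b$. Let $K$ be the number of premises of $I$ on which the ballot differs from $\sigma$. Under $\nu_0$ it has law $\mathrm{Bin}(r,\eps)$, and the likelihood ratio is
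\[
W=\frac{d\nu_1}{d\nu_0}=\frac{K\gamma+(r-K)\gamma^{-1}}{r}=\frac{\rho K+r\eps^2}{r\eps\theta}\ .
\]
With expectations taken under $\nu_0$,
\[
r\eps\theta\,b\ge\EE\big[(\rho K+r\eps^2)(1-f)\big]\ge(\rho+r\eps^2)\,\nu_0\{f=0\}-\rho\,\nu_0\{K=0\}\ ,
\]
which gives \eqref{eq:lin}. Moreover $\operatorname{Var}(W)=\rho^2/(r\eps\theta)$, and $\operatorname{Var}(f)\le a(1-a)$ because $a<\frac12$. By the Cauchy--Schwarz inequality,
\[
0<1-a-b\le\nu_1\{f=1\}-\nu_0\{f=1\}=\operatorname{Cov}(f,W)\le\rho\sqrt{\frac{a(1-a)}{r\eps\theta}}\ ,
\]
which is \eqref{eq:chi}. \qed

\end{document}
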